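\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{{\bm X}}
\newcommand{\Y}{{\bm Y}}
\newcommand{\Z}{{\bm Z}}
\renewcommand{\arraystretch}{1.5}

\title{\Large\sc Optimal triangular inequalities for\\ information-based divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\it Abstract}

\begin{center}
{\small\begin{minipage}{13cm}
We study the divergences $C-I$ and $1-I/C$, where $I$ is the mutual information of two categorical random vectors and the complexity term $C$ is a mean of their entropies. We determine all the metrics in the quasi-arithmetic family of Coeurjolly, Drouilhet and Robineau. For every homogeneous concave mean, we prove that the extremal triangles of $1-I/C$ consist of two independent vectors and their joint vector, and we also identify those of $C-I$. This gives the optimal constants in the relaxed triangular inequalities and the exact range of exponents for which a power of the divergence is a metric. For all weighted power means of order at most one, we also find the optimal constant for chains of arbitrary length.
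\end{minipage}}
\end{center}

\noindent{\it Keywords and phrases}. Information theory, normalized mutual information, triangular inequality, polygonal inequality, power means, redundancy.

\section{Introduction}

Mutual information measures how much two random vectors have in common. To turn it into a dissimilarity, one compares it with an upper bound. The joint entropy leads to the entropy distance $D^E$, and the larger marginal entropy leads to the information distance $D^I$. Both are metrics, and so are their normalized versions $d^E$ and $d^I$, see \cite{Rajski,Kraskov} and, for Kolmogorov complexity, \cite{Li}. In applications, however, the mutual information is often divided by the arithmetic or geometric mean of the marginal entropies.

Coeurjolly, Drouilhet and Robineau \cite{CDR} placed these criteria in a common framework. A complexity term $C$ defines an information-based divergence $\Delta=C-I$ and a normalized one $\delta=1-I/C$. In their main family, $C$ is a quasi-arithmetic mean with weight $\alpha$ on the smaller entropy. Their central results, in Section~3.3 of \cite{CDR}, are sufficient conditions for the triangular inequality and for its relaxation by a constant factor. They left open whether most of their examples are metrics, did not address the optimality of the constants, and gave no global constant for the geometric mean.

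Some cases have been settled since. Vinh, Epps and Bailey \cite{Vinh} showed by counterexamples that the unweighted arithmetic and geometric normalizations do not give metrics. Other results concern the analogous coefficients for sets, and carry over to triples of random vectors through the information diagram used by Jakobsen \cite{Jakobsen}. Kjos-Hanssen \cite{KH} determined the metrics among the symmetric Tversky dissimilarities, which include the weighted arithmetic means. Gragera and Suppakitpaisarn \cite{GS} found the optimal relaxed constant for the Tversky index. In the family of \cite{CDR} this covers the unweighted arithmetic normalization, that is, the S{\o}rensen--Dice dissimilarity, with constant $3/2$. The square roots of the unweighted arithmetic and geometric normalized divergences are metrics, as follows from \cite{GL,Jakobsen}.

In this paper we replace the sufficient conditions of \cite{CDR} by exact answers. We first determine all the metrics of the quasi-arithmetic family (Theorem~\ref{th-metric}). Our main result, Theorem~\ref{th-NIB}, holds for every homogeneous concave mean. It says that every monotone homogeneous inequality of triangular type for $\delta$ need only be tested on two independent vectors and their joint vector. Theorem~\ref{th-IB} is a counterpart for $\Delta$. Theorems~\ref{th-chainIB} and~\ref{th-chainNIB} treat chains of any length, and so give the exact factor by which these divergences differ from a metric.

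These results go beyond the earlier ones even for the two usual normalizations. For $1-2I_{\X,\Y}/(H_\X+H_\Y)$, the constant $3/2$ of \cite{GS} holds for chains of every length, and the power $\theta$ is a metric exactly when $\theta\le\ln2/\ln3$. For $1-I_{\X,\Y}/\sqrt{H_\X H_\Y}$, the optimal constant is $1+1/\sqrt2$, for triangles and for chains. In both cases we give the largest metric below the divergence explicitly.

Section~\ref{sec-def} contains the definitions and examples. Section~\ref{sec-tri} deals with triangles and Section~\ref{sec-chain} with chains. Section~\ref{sec-pred} gives an optimal redundancy bound in the prediction framework.

\section{Information-based divergences built on a mean}\label{sec-def}

\subsection{Some notation}

Let $\Gamma$ be the set of discrete random vectors, on a fixed atomless probability space, whose entropy satisfies $0<H_\X<\infty$. Constant vectors are excluded to avoid conventions for $0/0$. We write $I_{\X,\Y}$ for the mutual information, and we identify two vectors when each is almost surely a function of the other. We shall use the metrics
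$$
D^E_{\X,\Y}=H_\X+H_\Y-2I_{\X,\Y},\qquad D^I_{\X,\Y}=\max(H_\X,H_\Y)-I_{\X,\Y},\qquad d^I_{\X,\Y}=\frac{D^I_{\X,\Y}}{\max(H_\X,H_\Y)}.
$$
Put $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. For a triple $\X,\Y,\Z$ we always write
\begin{equation}\label{eq-data}
x=H_\X,\quad y=H_\Y,\quad z=H_\Z,\quad u=I_{\X,\Z},\quad v=I_{\Y,\Z},\quad w=(u+v-z)_+ .
\end{equation}
Numbers $(x,y,z,u,v)$ are called \emph{admissible} if $x,y,z>0$, $0\le u\le x\wedge z$ and $0\le v\le y\wedge z$. The following facts are standard.

\begin{lemma}\label{lem-data}
$(i)$ Every triple has admissible data and satisfies $I_{\X,\Y}\ge w$.

$(ii)$ Given finitely many bounded intervals of positive length, there are vectors whose entropies are the lengths of the intervals and whose mutual informations are the lengths of the intersections.

$(iii)$ All admissible data come from a triple with $I_{\X,\Y}=w$.
\end{lemma}

\begin{proof}
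$(i)$ follows from $0\le I_{\X,\Z}\le H_\X\wedge H_\Z$ and $H_{\X|\Y}\le H_{\X|\Z}+H_{\Z|\Y}$. For $(ii)$, cut the line at all the endpoints and attach to the bounded pieces independent variables with entropies equal to their lengths. Each interval is represented by the vector of the variables it contains. For $(iii)$, take $\X=[u-x,u]$, $\Z=[0,z]$ and $\Y=[z-v,z-v+y]$.
\end{proof}

As in this proof, we shall describe examples by intervals.

\subsection{Definition and examples}

We use the definition of \cite{CDR}, for complexity terms that depend on the marginal entropies.

\begin{definition}
A \emph{complexity term} is a symmetric function $C$ on $(0,\infty)^2$ with $C(m,m)=m$ and $C(m,M)>m$ for $m<M$. It is a \emph{mean} if also $C(m,M)\le M$ for $m<M$. Its \emph{IB-divergence} and \emph{NIB-divergence} are
$$
\Delta_{\X,\Y}=C(H_\X,H_\Y)-I_{\X,\Y}\qquad\mbox{and}\qquad \delta_{\X,\Y}=1-\frac{I_{\X,\Y}}{C(H_\X,H_\Y)}.
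$$
\end{definition}

Throughout, $0<\alpha<1$ and $\beta=1-\alpha$. The quasi-arithmetic family of \cite{CDR} is
\begin{equation}\label{eq-g}
C(m,M)=g^{-1}\big(\alpha g(m)+\beta g(M)\big),\qquad m\le M,
\end{equation}
where $g$ is continuous and strictly monotone on $(0,\infty)$. Replacing $g$ by $-g$ if necessary, we take $g$ increasing. The omitted weight $\alpha=0$ gives $D^I$ and $d^I$. The \emph{power mean of order $p$} is $(\alpha m^p+\beta M^p)^{1/p}$, read as $m^\alpha M^\beta$ when $p=0$. The examples called $S,R,P,D$ in \cite{CDR} have orders $1,\frac12,0,-1$.

\begin{definition}
A \emph{concave mean} is a mean of the form $C(m,M)=Mc(m/M)$ for $m\le M$, where $c:[0,1]\to[0,1]$ is continuous and concave. We extend $C$ continuously to zero arguments and put
$$
c_0=c(0),\qquad F(x,y)=C(x,y)-x\wedge y,\qquad h(t)=1-\frac{1-t}{c(1-t)}\quad(0\le t<1),\qquad h(1)=h(1^-).
$$
\end{definition}

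Power means of order $p\le1$ are concave means. So are the maximum and all convex combinations of concave means.

\begin{lemma}\label{lem-mean}
Let $C$ be a concave mean.

$(i)$ $C$ is nondecreasing in each variable and concave on the cone $0\le m\le M$. On this cone,
\begin{equation}\label{eq-super}
C(m+e,M+e)\ge C(m,M)+e\quad(e\ge0),\qquad F(m,M)\ge c_0(M-m).
\end{equation}

$(ii)$ $h$ is continuous and nondecreasing, $0<h(t)\le t$ for $t>0$, and $1-m/C(m,M)=h(1-m/M)$ for $0<m\le M$.

$(iii)$ For the power mean of order $p\le1$,
\begin{equation}\label{eq-h}
h(t)=1-\big(\alpha+\beta(1-t)^{-p}\big)^{-1/p},\qquad\mbox{read as }1-(1-t)^\beta\mbox{ when }p=0.
\end{equation}
This function is convex if $p\ge-1$ and concave if $p\le-1$, and $h'(0)=\beta$. Moreover $c_0=\beta^{1/p}$ if $p>0$, and $c_0=0$ otherwise.
\end{lemma}

\begin{proof}
The function $c$ is concave, nonnegative and maximal at $1$. Hence $c(t)$ is nondecreasing and $c(t)/t$ is nonincreasing, which gives the monotonicity of $C$ and $h$. The bounds on $h$ come from $t<c(t)\le1$ on $(0,1)$. On the cone, $C$ is the perspective of $c$, so it is concave and homogeneous, hence superadditive. Adding $(e,e)$ to $(m,M)$, or $(m,m)$ to $(0,M-m)$, gives (\ref{eq-super}). In $(iii)$, $1-h(t)$ is a weighted power mean of order $-p$ of $1$ and $1-t$. Such a mean is concave for $-p\le1$ and convex for $-p\ge1$. The other assertions are direct computations.
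\end{proof}

\subsection{Properties of triangular type}

We keep the labels of \cite{CDR} for the first two properties and add a third. They are stated for $\Delta$ and apply equally to $\delta$. All vectors range over $\Gamma$.
\begin{list}{}{}
\item \textbf{[P6]} $\Delta_{\X,\Y}\le\Delta_{\X,\Z}+\Delta_{\Y,\Z}$, that is, $\Delta$ is a metric.
\item \textbf{[P6bis($K$)]} $\Delta_{\X,\Y}\le K(\Delta_{\X,\Z}+\Delta_{\Y,\Z})$.
\item \textbf{[P6ter($K$)]} $\Delta_{\X_0,\X_n}\le K\sum_{k=1}^n\Delta_{\X_{k-1},\X_k}$ for every $n\ge1$.
\end{list}
Let $K(\Delta)$ and $K_\infty(\Delta)$ be the least constants in \textbf{[P6bis]} and \textbf{[P6ter]}, so that $1\le K(\Delta)\le K_\infty(\Delta)\le\infty$. Let $\theta(\Delta)$ be the largest $\theta\in(0,1]$ for which the power $\Delta^\theta$ is a metric, or $0$ if there is none. All smaller positive powers are then metrics too.

Property \textbf{[P6ter($K$)]} is the relaxed polygonal inequality of Fagin, Kumar and Sivakumar \cite{FKS}. As they showed, it is equivalent to the existence of a metric $\rho$ with $\rho\le\Delta\le K\rho$. One takes for $\rho$ the infimum of the sums over all chains with given ends, which is then the largest metric below $\Delta$.

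\section{Around the triangular inequality}\label{sec-tri}

\subsection{Around the property [P6]}

Proposition~10 of \cite{CDR} shows that $\Delta$ is a metric if
\begin{equation}\label{eq-CDR}
C(x,y)+z\le C(x,z)+C(y,z)
\end{equation}
for all $x,y,z>0$, and that $\delta$ is a metric if moreover $C\ge\max$. The exact conditions are as follows.

\begin{proposition}\label{prop-iff}
Let $C$ be a complexity term.

$(i)$ $\Delta$ is a metric if and only if $C(x,y)+\min(z,x+y)\le C(x,z)+C(y,z)$ for all $x,y,z>0$.

$(ii)$ $\delta$ is a metric if and only if $C\ge\max$ and, for all $x,y,z>0$, the inequality
\begin{equation}\label{eq-iff}
\frac{u}{C(x,z)}+\frac{v}{C(y,z)}\le1+\frac{(u+v-z)_+}{C(x,y)}
\end{equation}
holds at $(u,v)=(x\wedge z,y\wedge z)$. In particular, the maximum is the only mean for which $\delta$ is a metric.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-data}, $\Delta$ is a metric if and only if $C(x,y)+\min(z,u+v)\le C(x,z)+C(y,z)$ for all admissible data. Maximizing over $u$ and $v$ gives $(i)$.

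Likewise, $\delta$ is a metric if and only if (\ref{eq-iff}) holds for all admissible data. For $x<z$, the choice $y=z$, $u=x$, $v=z-x$ gives $C(x,z)\ge z$. So both conditions are necessary. Conversely, $C\ge\max$ gives (\ref{eq-iff}) whenever $u+v\le z$. The other admissible pairs $(u,v)$ lie in a triangle with one vertex at $(x\wedge z,y\wedge z)$ and two admissible vertices on the line $u+v=z$. Both sides of (\ref{eq-iff}) are affine on this triangle, and the inequality holds at its vertices.
\end{proof}

\begin{theorem}\label{th-metric}
Let $C$ be of the form (\ref{eq-g}). Then $\delta$ is never a metric, and $\Delta$ is a metric if and only if
\begin{equation}\label{eq-gcond}
g\mbox{ is concave}\qquad\mbox{and}\qquad \alpha\,g'(0^+)\le\beta\,g'(\infty),
\end{equation}
where $g'(0^+)$ and $g'(\infty)$ are the limits in $[0,\infty]$ of the right derivative of $g$.
\end{theorem}

\begin{proof}
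The assertion on $\delta$ follows from Proposition~\ref{prop-iff}$(ii)$. Let $f=g^{-1}$, defined on an open interval $J$. Condition (\ref{eq-gcond}) says that $f$ is convex and $\alpha\sup f'\le\beta\inf f'$, where $f'$ is the right derivative. Take $x\le y$ and put $s=g(x)$, $t=g(y)$, $r=g(z)$. With $A=\alpha(r-s)$ and $B=\beta(t-r)$, inequality (\ref{eq-CDR}) reads
\begin{align}
f(r-A+B)-f(r-A)&\le f(r+B)-f(r)&&\mbox{if }s\le r\le t,\label{eq-f1}\\
f(\alpha s+\beta t)-f(\alpha r+\beta t)&\le f(\alpha r+\beta s)-f(r)&&\mbox{if }r\le s\le t,\label{eq-f2}\\
f(r)-f(\alpha t+\beta r)&\le f(\alpha s+\beta r)-f(\alpha s+\beta t)&&\mbox{if }s\le t\le r.\label{eq-f3}
\end{align}

Assume (\ref{eq-gcond}). Convexity gives (\ref{eq-f1}). In (\ref{eq-f2}) and (\ref{eq-f3}), the left side is an increment of $f$ over a length $\alpha\ell$ and the right side is an increment over a length $\beta\ell$, with $\ell=s-r$ and $\ell=r-t$ respectively. Both therefore hold, and $\Delta$ is a metric.

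Assume now that $\Delta$ is a metric. By Proposition~\ref{prop-iff}$(i)$, (\ref{eq-f1}) and (\ref{eq-f2}) hold. Taking $A=B$ gives $2f(r)\le f(r-A)+f(r+A)$ for each $r$ and all small $A>0$. This forces convexity: if $f$ exceeded one of its chords, the inequality would fail at the last point where the excess is maximal. Next, (\ref{eq-f2}) with $s=t$ gives $f(t)\le2f(\alpha r+\beta t)$. If $\sup J$ were finite, the right side would stay bounded as $t\to\sup J$, whereas $f(t)\to\infty$. So $\sup J=\infty$. Letting $t\to\infty$ in (\ref{eq-f2}), we get
$$
\alpha(s-r)\sup f'\le f\big(r+\beta(s-r)\big)-f(r).
$$
Divide by $s-r$ and let $s\downarrow r$. This gives $\alpha\sup f'\le\beta f'(r)$ for every $r\in J$.
\end{proof}

\begin{remark}
No generator gives a metric when $\alpha>\frac12$, and only affine ones do when $\alpha=\frac12$. Among power means of all real orders, the only metrics are those with $p=1$ and $\alpha\le\frac12$. The family does contain other metrics: $g(x)=x+\ln(1+x)$ gives one exactly when $\alpha\le\frac13$.
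\end{remark}

\subsection{Extremal triangles of NIB-divergences}

For $0<t<1$, take $\X=[t,1]$, $\Y=[0,t]$ and $\Z=[0,1]$. Thus $\X$ and $\Y$ are independent, $\Z=(\X,\Y)$, and for a concave mean
\begin{equation}\label{eq-split}
\delta_{\X,\Y}=1,\qquad\delta_{\X,\Z}=h(t),\qquad\delta_{\Y,\Z}=h(1-t).
\end{equation}
We show that no triangle has a worse shape than these. The tool is the following lemma, which describes the effect of removing an amount $w$ of shared information.

\begin{lemma}\label{lem-key}
Let $C$ be a concave mean and let $0\le w\le u\le m\le M$, with $m>0$ and $w<M$. Then
$$
1-\frac{u}{C(m,M)}\ \ge\ h\Big(\frac{M-u}{M-w}\Big)\Big(1-\frac{w}{C(m,M)}\Big).
$$
\end{lemma}

\begin{proof}
If $u=w$, use $h(1)\le1$. Otherwise (\ref{eq-super}) and monotonicity give
$$
C(m,M)-w\ge C(m-w,M-w)\ge C(u-w,M-w)>0.
$$
Hence
$$
h\Big(\frac{M-u}{M-w}\Big)=1-\frac{u-w}{C(u-w,M-w)}\le\frac{C(m,M)-u}{C(m,M)-w},
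$$
which is the claim.
\end{proof}

\begin{theorem}\label{th-NIB}
Let $C$ be a concave mean. For all $\X,\Y,\Z\in\Gamma$ there is $t\in[0,1]$ such that
\begin{equation}\label{eq-main}
\delta_{\X,\Z}\ge h(t)\,\delta_{\X,\Y}\qquad\mbox{and}\qquad\delta_{\Y,\Z}\ge h(1-t)\,\delta_{\X,\Y}.
\end{equation}
Consequently, let $\Phi:[0,\infty)^2\to[0,\infty)$ be continuous, nondecreasing in each variable and homogeneous of degree one. Then $\delta_{\X,\Y}\le\Phi(\delta_{\X,\Z},\delta_{\Y,\Z})$ for all triples if and only if $\Phi(h(t),h(1-t))\ge1$ for all $t\in[0,1]$.
\end{theorem}

\begin{proof}
The second assertion follows from (\ref{eq-main}) and (\ref{eq-split}). For admissible data, put
$$
d_1=1-\frac u{C(x,z)},\qquad d_2=1-\frac v{C(y,z)},\qquad d=1-\frac w{C(x,y)}.
$$
We have $\delta_{\X,\Y}\le d$, and $h$ is nondecreasing. So it suffices to find, for all admissible data, $t_1,t_2\in[0,1]$ with
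\begin{equation}\label{eq-claim}
t_1+t_2\ge1,\qquad d_1\ge h(t_1)d,\qquad d_2\ge h(t_2)d.
\end{equation}
Note that $w\le u\wedge v\le\min(x,y,z)$. If $w=\max(x,y,z)$, then $d=0$ and (\ref{eq-claim}) is trivial. Otherwise there are three cases.
\begin{itemize}
\item $z\ge\max(x,y)$. Put $t_1=(z-u)/(z-w)$ and $t_2=(z-v)/(z-w)$. Their sum is at least $1$ because $w\ge u+v-z$. Both $C(x,z)$ and $C(y,z)$ are at least $C(x,y)$. Hence Lemma~\ref{lem-key}, applied to $(w,u,x,z)$ and to $(w,v,y,z)$, gives (\ref{eq-claim}).

\item $z$ lies between $x$ and $y$, say $x\le z\le y$. Put $t_1=(z-u)/(y-w)$ and $t_2=(y-v)/(y-w)$. Again $t_1+t_2\ge1$. Since $C(z,y)\ge C(x,y)$, Lemma~\ref{lem-key} applied to $(w,v,z,y)$ gives $d_2\ge h(t_2)d$. Now let $e=y-z$. We have
$$
\frac u{C(x,z)}\le\frac{u+e}{C(x+e,z+e)}.
$$
This is clear if $u=0$. If $u>0$, then $\lambda=1+e/u$ satisfies $x+e\le\lambda x$ and $z+e\le\lambda z$, so that $C(x+e,z+e)\le\lambda C(x,z)$, as required. Lemma~\ref{lem-key} applied to $(w,u+e,x+e,y)$ now yields
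$$
d_1\ge1-\frac{u+e}{C(x+e,y)}\ge h(t_1)\Big(1-\frac w{C(x+e,y)}\Big)\ge h(t_1)d.
$$

\item $z\le\min(x,y)$. The data
$$
(x',y',z',u',v')=(z/x,\ z/y,\ 1,\ u/x,\ v/y)
$$
are admissible and $z'\ge\max(x',y')$, so (\ref{eq-claim}) holds for them. By homogeneity and symmetry, $d_1'=d_1$, $d_2'=d_2$ and $C(x',y')=zC(x,y)/(xy)$. Therefore
$$
1-d'=\frac{(uy+vx-xy)_+}{z\,C(x,y)}.
$$
Moreover
$$
uy+vx-xy=uv-(x-u)(y-v)\le uv-(z-u)(z-v)=z(u+v-z).
$$
Thus $d'\ge d$, and (\ref{eq-claim}) holds for the original data.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor-NIB}
For a concave mean,
$$
K(\delta)=\Big(\min_{0\le t\le1}\big(h(t)+h(1-t)\big)\Big)^{-1}<\infty,
$$
and $\delta^\theta$ is a metric if and only if
\begin{equation}\label{eq-theta}
h(t)^\theta+h(1-t)^\theta\ge1\qquad\mbox{for all }t\in[0,1].
\end{equation}
For the power mean of order $p$,
$$
K(\delta)=\begin{cases}\big(2-2(\alpha+2^p\beta)^{-1/p}\big)^{-1}&\mbox{if }0<|p|\le1,\\ (2-2^\alpha)^{-1}&\mbox{if }p=0,\\ (1-\alpha^{-1/p})^{-1}&\mbox{if }p\le-1,\end{cases}
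\qquad
\theta(\delta)=\begin{cases}1/\log_2(1+1/\beta)&\mbox{if }p=1,\\ \beta&\mbox{if }p=0,\\ 0&\mbox{if }p<0.\end{cases}
$$
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th-NIB} to $\Phi(a,b)=K(a+b)$ and $\Phi(a,b)=(a^\theta+b^\theta)^{1/\theta}$. The minimum of $h(t)+h(1-t)$ is $2h(\frac12)$ if $h$ is convex and $h(1)$ if $h$ is concave. With (\ref{eq-h}), this gives $K(\delta)$. We turn to the exponents.
\begin{itemize}
\item $p<0$. Here $h(1)<1$, so (\ref{eq-theta}) fails at $t=0$ for every $\theta>0$.

\item $p=0$. As $t\to0$, we have $h(t)^\theta\sim(\beta t)^\theta$ and $1-h(1-t)^\theta\sim\theta t^\beta$. So (\ref{eq-theta}) requires $\theta\le\beta$. For $\theta=\beta$, (\ref{eq-theta}) is a version of the Turner--Conway inequality \cite{TC}, which we prove for completeness. The binomial series gives $h(t)=\sum_{k\ge1}\pi_kt^k$ with $\pi_k\ge0$ and $\sum\pi_k=1$. By Jensen's inequality,
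$$
h(t)^\beta\ge h(t^\beta)=1-(1-t^\beta)^\beta=1-h(1-t)^\beta.
$$

\item $p=1$. Let $\nu=\log_2(1+1/\beta)>1$. We have $1/h(t)-1=(1-t)/(\beta t)$. Thus $h(\frac12)=2^{-\nu}$, and (\ref{eq-theta}) requires $\theta\le1/\nu$. For the converse put $G(\xi)=(1+\xi)^\nu-1$. With $q=1/(1+\xi)$,
$$
\frac{\xi G'(\xi)}{G(\xi)}=\nu\,\frac{1-q}{1-q^\nu},
$$
which increases with $\xi$ because $q\mapsto q^\nu$ is convex. So $\ln G$ is a convex function of $\ln\xi$, and $G(\xi)G(1/\xi)\ge G(1)^2=\beta^{-2}$. For $0<t<1$, write $h(t)^{1/\nu}=1/(1+\xi_1)$ and $h(1-t)^{1/\nu}=1/(1+\xi_2)$. Then $G(\xi_1)G(\xi_2)=\beta^{-2}$, whence $\xi_2\le1/\xi_1$. This is (\ref{eq-theta}) for $\theta=1/\nu$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}
Concavity cannot simply be dropped from Theorem~\ref{th-NIB}. For any power mean, the triple $\X=[\varepsilon,1]$, $\Y=[0,1-\varepsilon]$, $\Z=[0,1]$ with $\varepsilon\to0$ gives $K(\delta)\ge1/(2\beta)$. If $\alpha>\frac12$ and $p$ is large, this exceeds $1/(2h(\frac12))$, which tends to $1$ as $p\to\infty$. We do not compute the optimal constants for $p>1$.
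\end{remark}

\subsection{Extremal triangles of IB-divergences}

Without normalization, the extremal situation consists of two independent vectors and an almost constant one.

\begin{theorem}\label{th-IB}
Let $C$ be a concave mean, and let $\Phi:[0,\infty)^2\to[0,\infty)$ be continuous, concave and homogeneous of degree one. Then $\Delta_{\X,\Y}\le\Phi(\Delta_{\X,\Z},\Delta_{\Y,\Z})$ for all triples if and only if
\begin{equation}\label{eq-IB}
C(x,y)\le c_0\,\Phi(x,y)\qquad\mbox{for all }x,y>0.
\end{equation}
\end{theorem}

\begin{proof}
For necessity, take three independent vectors and let $z\to0$.

Assume (\ref{eq-IB}). Then $c_0>0$, and letting one variable tend to $0$ gives $\Phi(1,0)\ge1$ and $\Phi(0,1)\ge1$. Since $\Phi$ is superadditive,
\begin{equation}\label{eq-Phi}
\Phi(a+e_1,b+e_2)\ge\Phi(a,b)+e_1+e_2\qquad(e_1,e_2\ge0).
\end{equation}
Put $e_1=x\wedge z-u$, $e_2=y\wedge z-v$ and $\omega(z)=(x\wedge z+y\wedge z-z)_+$. Then
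$$
\Delta_{\X,\Z}=F(x,z)+e_1,\qquad\Delta_{\Y,\Z}=F(y,z)+e_2,\qquad I_{\X,\Y}\ge w\ge\omega(z)-e_1-e_2.
$$
By (\ref{eq-Phi}), it suffices to show that
$$
Q(z)=\Phi\big(F(x,z),F(y,z)\big)+\omega(z)-C(x,y)
$$
is nonnegative for $z\ge0$. We have $Q(0)\ge0$ by (\ref{eq-IB}), and $Q(x),Q(y)\ge0$ by (\ref{eq-Phi}). For $z\ge x+y$, (\ref{eq-super}) gives $F(x,z)\ge c_0y$ and $F(y,z)\ge c_0x$, so $Q(z)\ge c_0\Phi(y,x)-C(y,x)\ge0$. Between consecutive points of $\{0,x,y,x+y\}$, the function $\omega$ is affine and $F(x,\cdot)$, $F(y,\cdot)$ are concave. As $\Phi$ is concave and nondecreasing, $Q$ is concave there, hence nonnegative.
\end{proof}

\begin{corollary}\label{cor-IB}
Let $C$ be a concave mean. If $c_0=0$, in particular for power means of order $p\le0$, then $K(\Delta)=\infty$ and $\theta(\Delta)=0$. Otherwise
$$
K(\Delta)=\max_{0\le t\le1}\frac{c(t)}{c_0(1+t)}.
$$
For the power mean of order $0<p\le1$, we have $\theta(\Delta)=p/\max\big(1,\log_2(1/\beta)\big)$ and
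$$
K(\Delta)=\begin{cases}\frac12\,\beta^{-1/p}&\mbox{if }\alpha\ge\frac12,\\ \big(1+(\alpha/\beta)^{1/(1-p)}\big)^{(1-p)/p}&\mbox{if }\alpha<\frac12\mbox{ and }p<1,\\ 1&\mbox{if }\alpha<\frac12\mbox{ and }p=1.\end{cases}
$$
\end{corollary}

\begin{proof}
The functions $K(a+b)$ and $(a^\theta+b^\theta)^{1/\theta}$, for $0<\theta\le1$, are concave, so Theorem~\ref{th-IB} applies to them. This gives the general assertions.

For power means put $\lambda=\alpha/\beta$, so that $c(t)/c_0=(1+\lambda t^p)^{1/p}$. The derivative of $c(t)/(1+t)$ has the sign of $\lambda t^{p-1}-1$. In the three listed cases, the maximum is therefore attained at $t=1$, $t=\lambda^{1/(1-p)}$ and $t=0$ respectively.

With $s=t^p$ and $\eta=\theta/p$, the power $\Delta^\theta$ is a metric if and only if $1+\lambda s\le(1+s^\eta)^{1/\eta}$ on $[0,1]$. Letting $s\to0$ forces $\eta\le1$, and $s=1$ forces $1/\beta\le2^{1/\eta}$. These conditions suffice, because for $\eta\le1$ the right side is concave in $s$.
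\end{proof}

The table compares the optimal constants with the global constants given in Section~3.3 of \cite{CDR}.

\begin{center}\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Example&\cite{CDR}, for $\Delta$&$K(\Delta)$&\cite{CDR}, for $\delta$&$K(\delta)$\\ \hline
$S$&$\max(1,\alpha/\beta)$&$\max\big(1,1/(2\beta)\big)$&$1/\beta$&$(1+\beta)/(2\beta)$\\ \hline
$R$, $\alpha\le\frac12$&$1/(\alpha^2+\beta^2)$&$1+\alpha^2/\beta^2$&$1/\beta^2$&$\big(2-2(\alpha+\sqrt2\beta)^{-2}\big)^{-1}$\\ \hline
$R$, $\alpha>\frac12$&$1/\beta^2$&$1/(2\beta^2)$&$1/\beta^2$&$\big(2-2(\alpha+\sqrt2\beta)^{-2}\big)^{-1}$\\ \hline
$P$&none&$\infty$&none&$1/(2-2^\alpha)$\\ \hline
$D$&none&$\infty$&$1/\min(\alpha,\beta)$&$1/\beta$\\ \hline
\end{tabular}
\end{center}

\section{Around the polygonal inequality}\label{sec-chain}

Iterating \textbf{[P6bis($K$)]} with $K>1$ gives a constant that grows with the length of the chain. We now determine the best constant that is valid for all lengths.

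For a chain $\X=\X_0,\X_1,\dots,\X_n=\Y$, put $i=I_{\X,\Y}$ and $z_k=H_{\X_k}$, so that $x=z_0$ and $y=z_n$. Let $m_k$ and $M_k$ be the smaller and the larger of $z_{k-1},z_k$, and set
$$
e_k=m_k-I_{\X_{k-1},\X_k}\ge0,\qquad V=\sum_{k=1}^n(M_k-m_k),\qquad W=\sum_{k=1}^ne_k.
$$
The triangular inequality for $D^E$ gives
\begin{equation}\label{eq-DE}
x+y-2i\le V+2W.
\end{equation}

\subsection{The property [P6ter] for IB-divergences}

\begin{theorem}\label{th-chainIB}
For every concave mean, $K_\infty(\Delta)=K(\Delta)$.
\end{theorem}

\begin{proof}
We may assume $K=K(\Delta)<\infty$. By Theorem~\ref{th-IB}, $C(a,b)\le Kc_0(a+b)$, and in particular $\gamma=Kc_0-\frac12\ge0$. Put
$$
T(a,b)=KF(a,b)-\tfrac12|a-b|.
$$
Then $T(a,0)=\gamma a$, and $T(a,b)\ge\gamma|a-b|$ by (\ref{eq-super}). The function $z\mapsto T(a,z)+T(z,b)$ is nonnegative, and it is concave on each of the intervals into which $a$ and $b$ cut $[0,\infty)$. On the unbounded one it is therefore nondecreasing. So its minimum is attained at $0$, $a$ or $b$, which gives
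$$
T(a,z)+T(z,b)\ge\min\big(T(a,b),\gamma(a+b)\big).
$$
We also have $\gamma(a+z)+T(z,b)\ge\gamma(a+b)$. By induction on $n$,
$$
\sum_{k=1}^nT(z_{k-1},z_k)\ge\min\big(T(x,y),\gamma(x+y)\big)\ge C(x,y)-\frac{x+y}2,
$$
where the last step uses $K\ge1$ and $C(x,y)\le Kc_0(x+y)$. Together with (\ref{eq-DE}), this yields
$$
K\sum_{k=1}^n\Delta_{\X_{k-1},\X_k}=\sum_{k=1}^nT(z_{k-1},z_k)+\frac V2+KW\ge C(x,y)-i,
$$
which is \textbf{[P6ter($K$)]}.
\end{proof}

\subsection{The property [P6ter] for NIB-divergences}

After normalization, many small steps may cost less than one large step. For a power mean, this is accounted for by the function
$$
h_*(t)=\min\big(h(t),\,-\beta\ln(1-t)\big)\quad(0\le t<1),\qquad h_*(1)=h(1).
$$
We also put $\kappa=\min(1,2\beta)$.

\begin{lemma}\label{lem-hstar}
Consider the power mean of order $p\in[-1,1]$.

$(i)$ If $p\alpha\le\beta$, then $h_*=h$.

$(ii)$ $h_*(1-ss')\le h_*(1-s)+h_*(1-s')$ for $s,s'\in(0,1]$.

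$(iii)$ $h(t+s)\ge h(t)+\beta s$ for $s,t\ge0$ with $s+t\le1$, and $h_*(t)\ge\beta t$.

$(iv)$ $h_*$ is nondecreasing on $[0,1]$ and $\kappa$-Lipschitz on $[0,\frac12]$.
\end{lemma}

\begin{proof}
Put $\psi(r)=h(1-\exp(-r))$ and $\psi_*(r)=\min(\psi(r),\beta r)=h_*(1-\exp(-r))$. From (\ref{eq-h}),
$$
\psi(0)=0,\qquad\psi'(0)=\beta,\qquad\psi'>0,\qquad\frac{\psi''(r)}{\psi'(r)}=\frac{p\alpha-\beta\exp(pr)}{\alpha+\beta\exp(pr)}.
$$
If $p\alpha\le\beta$, then $\psi$ is concave, which gives $(i)$. Otherwise $\psi$ is first convex and then concave. Since $(r\psi'-\psi)'=r\psi''$, the ratio $\psi(r)/r$, which starts from $\beta$, first increases and then decreases. In both cases $\psi_*(r)/r$ is nonincreasing. Hence $\psi_*$ is subadditive, which is $(ii)$.

Assertion $(iii)$ follows from the convexity of $h$, from $h'(0)=\beta$ and from $-\ln(1-t)\ge t$.

Monotonicity in $(iv)$ is clear. Subadditivity gives
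\begin{equation}\label{eq-psi}
\psi_*(r+r')\le\psi_*(r)+\beta r'\qquad(r,r'\ge0),
\end{equation}
so $h_*$ is $2\beta$-Lipschitz on $[0,\frac12]$. It remains to treat $\beta>\frac12$. Then $h_*=h$ is convex, and we need $h'(\frac12)\le1$. Write $q=c(\frac12)$. Concavity gives $c'(\frac12)\ge2(1-q)$, hence $h'(\frac12)=\big(q-\frac12c'(\frac12)\big)/q^2\le(2q-1)/q^2\le1$.
\end{proof}

\begin{theorem}\label{th-chainNIB}
Consider the power mean of order $p\le1$. If $p\le-1$, then $K_\infty(\delta)=K(\delta)$. If $-1\le p\le1$, then
$$
K_\infty(\delta)=\frac1\mu,\qquad\mbox{where}\quad\mu=\min_{0\le t\le1}\big(h_*(t)+h_*(1-t)\big).
$$
In particular $K_\infty(\delta)=K(\delta)$ whenever $p\alpha\le\beta$, and so whenever $p\le0$ or $\alpha\le\frac12$.
\end{theorem}

\begin{proof}
If $p\le-1$, Lemma~\ref{lem-key} with $w=0$ and the concavity of $h$ give $\delta\ge h(d^I)\ge h(1)d^I$. Since $\delta\le d^I$ and $d^I$ is a metric, $K_\infty(\delta)\le1/h(1)=K(\delta)$. From now on $-1\le p\le1$.

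\emph{Lower bound.} Join $[t,1]$ to $[0,1]$ either in one step, or in $n$ steps through nested intervals with lengths in geometric progression. The sums of the divergences are $h(t)$ and $nh(1-(1-t)^{1/n})$, and the latter tends to $-\beta\ln(1-t)$. Proceed likewise from $[0,1]$ to $[0,t]$. The two ends have divergence $1$, while the total sum comes arbitrarily close to $h_*(t)+h_*(1-t)$. Hence $K_\infty(\delta)\ge1/\mu$.

\emph{An estimate for an arbitrary chain.} Let $\Sigma=\sum_k\delta_{\X_{k-1},\X_k}$, and let $j$ be an index at which $z_j$ is maximal. By homogeneity we may measure information in units for which $z_j=1$. Put $a=1-x$ and $b=1-y$. As $C(m_k,M_k)\le1$,
$$
\delta_{\X_{k-1},\X_k}=h\Big(1-\frac{m_k}{M_k}\Big)+\frac{e_k}{C(m_k,M_k)}\ge h\Big(1-\frac{m_k}{M_k}\Big)+e_k.
$$
Let $L_k=\max(z_0,\dots,z_k)$ and, for $1\le k\le j$, let $s_k=(M_k-m_k)-(L_k-L_{k-1})$. Then $s_k\ge0$ and
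$$
1-\frac{m_k}{M_k}=1-\frac{L_{k-1}}{L_k}+\frac{s_k}{M_k}\ge1-\frac{L_{k-1}}{L_k}+s_k,
$$
because either $L_k=L_{k-1}$, or $L_k=M_k$ and $s_k=L_{k-1}-z_{k-1}$. The product of the ratios $L_{k-1}/L_k$ for $k\le j$ is $x$. So Lemma~\ref{lem-hstar}$(ii)$ and $(iii)$ give
$$
\sum_{k=1}^jh\Big(1-\frac{m_k}{M_k}\Big)\ge h_*(a)+\beta\sum_{k=1}^js_k=h_*(a)+\beta\Big(\sum_{k=1}^j(M_k-m_k)-a\Big).
$$
The same argument applies to the reversed chain from $\X_n$ to $\X_j$. Adding, we obtain $V\ge a+b$ and $\Sigma\ge h_*(a)+h_*(b)+\beta(V-a-b)+W$. Put $e=W+\frac12(V-a-b)\ge0$. The last estimate and (\ref{eq-DE}) give
\begin{equation}\label{eq-chain}
\Sigma\ge h_*(a)+h_*(b)+\kappa e\qquad\mbox{and}\qquad e+i\ge(1-a-b)_+ .
\end{equation}

\emph{Upper bound.} We draw two consequences from (\ref{eq-chain}). First, $C$ is at most the power mean of order $1$, so
\begin{align*}
\Delta_{\X,\Y}&\le1-\alpha\max(a,b)-\beta\min(a,b)-i\\
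&\le e+\beta\max(a,b)+\alpha\min(a,b)\ \le\ e+\max(\beta,\tfrac12)(a+b).
\end{align*}
Since $\kappa\max(\beta,\frac12)=\beta$ and $h_*(t)\ge\beta t$, this shows that
\begin{equation}\label{eq-A}
\Sigma\ge\kappa\,\Delta_{\X,\Y}.
\end{equation}
Secondly,
\begin{equation}\label{eq-B}
\Sigma+\kappa i\ge h_*(a)+h_*(b)+\kappa(1-a-b)_+\ge\mu.
\end{equation}
If $a+b\ge1$, the last inequality follows from the monotonicity of $h_*$. If $a+b<1$, increase $a$ and $b$ until their sum is $1$, moving each only within $[0,\frac12]$, and apply Lemma~\ref{lem-hstar}$(iv)$. This is possible: if both are at most $\frac12$, raise both to $\frac12$, and otherwise raise only the smaller one.

By (\ref{eq-A}) and (\ref{eq-B}),
$$
\Sigma\,C(x,y)=\Sigma\,\Delta_{\X,\Y}+\Sigma\,i\ge(\Sigma+\kappa i)\,\Delta_{\X,\Y}\ge\mu\,\Delta_{\X,\Y}.
$$
Thus $\Sigma\ge\mu\,\delta_{\X,\Y}$, and $K_\infty(\delta)=1/\mu$. The last assertion of the theorem follows from Lemma~\ref{lem-hstar}$(i)$ and Corollary~\ref{cor-NIB}.
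\end{proof}

\begin{remark}
The two constants can differ. For $p=1$ and $\alpha>2-1/\ln2\approx0.557$, the choice $t=\frac12$ gives $K_\infty(\delta)\ge1/(2\beta\ln2)>(1+\beta)/(2\beta)=K(\delta)$.
\end{remark}

\begin{corollary}\label{cor-rho}
Let $-1\le p\le1$, $\alpha\ge\frac12$ and $p\alpha\le\beta$. These conditions hold for all four examples when $\alpha=\frac12$. Then
$$
\rho_{\X,\Y}=\delta_{\X,(\X,\Y)}+\delta_{(\X,\Y),\Y}
$$
is the largest metric below $\delta$, and $\rho\le\delta\le K(\delta)\rho$. No metric achieves a smaller factor.
\end{corollary}

\begin{proof}
Here $h_*=h$ and $\kappa=2\beta$. Take any chain from $\X$ to $\Y$, with the notation and units of the last proof. By (\ref{eq-chain}), the joint entropy satisfies $H_{\X,\Y}=x+y-i\le1+e$. So (\ref{eq-psi}) gives
$$
\delta_{\X,(\X,\Y)}=\psi\big(\ln(H_{\X,\Y}/x)\big)\le\psi\big(\ln(1/x)+e\big)\le h(a)+\beta e,
$$
and likewise $\delta_{(\X,\Y),\Y}\le h(b)+\beta e$. Hence $\rho_{\X,\Y}\le\Sigma$ by (\ref{eq-chain}). Since $\rho_{\X,\Y}$ is itself the sum along a chain, it is the infimum over all chains. Theorem~\ref{th-chainNIB} gives the rest.
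\end{proof}

For $\alpha=\frac12$ we obtain the following metrics and constants.

\begin{center}
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{|c|c|c|c|}
\hline
Example&largest metric below $\delta$&$K(\delta)=K_\infty(\delta)$&$\theta(\delta)$\\ \hline
$S$&$\dfrac{H_{\X,\Y}-H_\X}{H_{\X,\Y}+H_\X}+\dfrac{H_{\X,\Y}-H_\Y}{H_{\X,\Y}+H_\Y}$&$3/2$&$\ln2/\ln3$\\ \hline
$P$&$2-\big(\sqrt{H_\X}+\sqrt{H_\Y}\big)/\sqrt{H_{\X,\Y}}$&$1+1/\sqrt2$&$1/2$\\ \hline
$D$&$D^E_{\X,\Y}/(2H_{\X,\Y})$&$2$&$0$\\ \hline
\end{tabular}
\end{center}

\begin{remark}
Attach independent fair bits to the elements of a finite set. Entropy and mutual information then become the sizes of subsets and of their intersections. So our inequalities hold for nonempty finite sets, where $S$, $P$ and $D$ with $\alpha=\frac12$ are the S{\o}rensen--Dice, Ochiai and Kulczy\'nski dissimilarities. The constants remain optimal there, because the intervals in our examples can be approximated by intervals with rational endpoints and then rescaled.
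\end{remark}

\section{Prediction framework}\label{sec-pred}

Two nearly redundant covariables $\X_1,\X_2$ should have nearly the same divergence from a target $\Y$. Proposition~18 of \cite{CDR} bounds the difference of the NIB-divergences with a factor $1+\kappa_1$, where $\kappa_1$ is a Lipschitz constant of the complexity term. For concave means this factor can be removed, and the resulting global bound is optimal.

\begin{proposition}
Let $C$ be a concave mean and put $C_k=C(H_\Y,H_{\X_k})$ for $k=1,2$. Then
$$
|\delta_{\Y,\X_1}-\delta_{\Y,\X_2}|\le\frac{D^I_{\X_1,\X_2}}{\max(C_1,C_2)}.
$$
The least $L$ such that $|\delta_{\Y,\X_1}-\delta_{\Y,\X_2}|\le L\,d^I_{\X_1,\X_2}$ for all triples is $1/c_0$. No finite $L$ exists if $c_0=0$.
\end{proposition}

\begin{proof}
Write $x_k=H_{\X_k}$, $i_k=I_{\Y,\X_k}$ and $D=D^I_{\X_1,\X_2}$, and assume $x_1\le x_2$. Monotonicity and homogeneity give $C_1\le C_2\le C_1x_2/x_1$. Lemma~\ref{lem-data}$(i)$ gives $i_2-i_1\le D$ and $i_1-i_2\le D-(x_2-x_1)$. Using also $i_1\le x_1$, we get
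$$
\frac{i_2}{C_2}-\frac{i_1}{C_1}\le\frac{i_2-i_1}{C_2}\le\frac D{C_2},\qquad
\frac{i_1}{C_1}-\frac{i_2}{C_2}\le\frac{i_1x_2/x_1-i_2}{C_2}\le\frac{i_1-i_2+x_2-x_1}{C_2}\le\frac D{C_2}.
$$
This is the first assertion. As $C_2\ge c_0x_2$, the constant $1/c_0$ is valid when $c_0>0$. Finally, take $\Y=[0,t]$, $\X_1=[t,1]$ and $\X_2=[0,1]$. The difference of the divergences is $t/c(t)$, while $d^I_{\X_1,\X_2}=t$. Hence $L\ge1/c(t)$, and we let $t\to0$.
\end{proof}

\end{document}
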